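# Least Exploration for Stability and Optimality in Long-Horizon Linear Quadratic MPPI

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much exploration warm-started model predictive path integral (MPPI) control needs on linear quadratic (LQ) problems with the Riccati terminal weight, infinitely many samples, and a long horizon. Ito, Honda, and Wasa showed that enlarging the exploration covariance strengthens the feedback but lowers the normalized effective sample size (ESS). For a fixed covariance shape, the LQ regulator is recovered in a limit where the ESS vanishes. We optimize their ESS bound over all shapes, requiring the energy of the state and the plan to stay bounded as the horizon grows. The best value compatible with stability is exactly $\prod\sqrt{2|a|-1}/|a|$, taken over the unstable poles $a$. The best value compatible with vanishing regret against the regulator is this product times an explicit factor from the stable poles. The factor is positive unless the regulator observes a pole at the origin. MPPI can therefore be asymptotically optimal without weight degeneracy, and for a plant with no stable pole, optimality needs no more exploration than stability. Explicit covariances approach both limits.

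## 1. Introduction

Must a sampling-based controller find the optimal plan in order to act optimally? MPPI (Williams et al., 2018) perturbs the previous plan with Gaussian noise and averages the samples with weights that decay exponentially in their costs. For LQ problems, Ito et al. (2026) showed that this update moves the plan only part of the way toward that of exact model predictive control (MPC). The fractions covered in the different directions, the *regulator weights* $\kappa_i$, are set by the exploration covariance. An unstable plant needs sufficiently large weights, while the ESS is at most $\prod_i(1-\kappa_i^2)^{1/2}$.

Their analysis scales a covariance of fixed shape. With the isotropic shape, they report ESS bounds at the stability threshold between $0.996$ and $0.0004$, depending on the plant. Along any fixed shape, exact MPC appears as the limit of infinite exploration, where the bound is zero. *Which part of this loss is imposed by the plant, and which part by the shape?*

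In this paper, we answer this question exactly for every LQ problem in their setting, with infinitely many samples and in the limit of a long horizon. We consider covariances under which the closed-loop energy of the state and the plan stays bounded in the horizon.

The first contribution is a lower bound on exploration that holds for all such covariances. Stability costs at least as much ESS as one regulator weight $1-1/|a|$ for each unstable pole $a$. Vanishing regret adds one weight $2c/(1+c)$ for each canonical correlation $c$ between the first input and the free response of the stable modes. An entropy form of the bound, analogous to the data-rate theorem, needs no assumption on the plan.

The second contribution is a covariance that approaches these bounds. Its rank is at most the state dimension. Up to an exponentially small term, it keeps the error of the plan out of the first input, and the warm start preserves this property. The plan may remain far from optimal, but its error is postponed at every step.

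The third contribution is the resulting pair of exact limits. For the plant with the reported bound $0.0004$, the best long-horizon value is $0.703$, even with vanishing regret. Only the stable poles make optimality more expensive than stability.

**Notation.** Norms are Euclidean or spectral, and $\operatorname{col}$ stacks blocks. A matrix is Schur if its spectral radius is less than one. The poles $a_1,\dots,a_n$ are the eigenvalues of $A$, with multiplicity. The real spectral subspace of the poles with $|a_i|<1$ is $\mathcal X_{<1}$, and $\mathcal X_{>1}$, $\mathcal X_{\ge r}$, and $\mathcal X_{=r}$ are defined likewise. Constants and polynomial bounds $\operatorname{poly}(T)$ depend only on the LQ data and the margin $\beta$ of Section 5.

## 2. Related Work

The closest work is that of Ito et al. (2026), from which we take the closed-loop model and the ESS bound. They remove the need for exploration by computing some coordinates of the plan instead of sampling them. Yan (2027) stabilizes the same loop by redesigning the warm start at a fixed covariance. Yoon and Kim (2026) and Lei et al. (2026) give finite-sample closed-loop guarantees, and the former remove the bias relative to the regulator by sending the temperature to zero. We keep the standard algorithm and vary only its covariance.

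Covariance design has mainly been studied for a single update. Yi et al. (2024) and Pan et al. (2026) optimize the shape at a fixed determinant. Tahori et al. (2026) sample in a Laguerre basis, derive a stability condition, and show that the ESS bound is no lower than for conventional MPPI. To our knowledge, no earlier work determines the best ESS over stabilizing shapes or obtains vanishing closed-loop regret with the ESS bounded away from zero.

The quantity $\sum_{|a_i|>1}\log|a_i|$ is the minimal data rate for stabilization (Tatikonda and Mitter, 2004; Nair and Evans, 2004). It also governs the allocation of capacity among input channels (Qiu et al., 2013). Our determinant arguments follow the volume counting of this literature, although the MPPI loop has no communication channel. We also use the coordinate that Rawlings and Muske (1993) set to zero to cancel the unstable modes, and the argument behind Wielandt's inequality (Horn and Johnson, 2013, Section 7.4).

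## 3. Preliminary

The plant is $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. A plan $U=\operatorname{col}(u_0,\dots,u_{T-1})$ from the state $x$ has the cost

$$J(x,U)=\sum_{\tau=0}^{T-1}(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau)+x_T^\top Px_T .$$

Throughout, $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. We write

$$G=R+B^\top PB,\qquad K=G^{-1}B^\top PA,\qquad C=G^{1/2}K,\qquad A_c=A-BK .$$

The regulator is $u=-Kx$, and $A_c$ is Schur.

**Residual.** The standard completion of squares gives

$$J(x,U)=x^\top Px+\|\Phi U+\mathcal Ox\|^2. \tag{1}$$

Block $\tau$ of the *residual* $\Phi U+\mathcal Ox$ is $G^{1/2}(u_\tau+Kx_\tau)$. Here $\mathcal O=\operatorname{col}(CA^\tau)_{\tau<T}$, and $\Phi$ is block lower triangular Toeplitz with the blocks $G^{1/2},CB,CAB,\dots$. The optimal plan is $-Fx$ with $F=\operatorname{col}(KA_c^\tau)_{\tau<T}$, so $\Phi F=\mathcal O$. The curvature is $M=\Phi^\top\Phi$.

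**MPPI.** Let $E_\tau$ extract block $\tau$, and let $SU=\operatorname{col}(u_1,\dots,u_{T-1},0)$. With covariance $\Sigma$, temperature $\lambda$, $\alpha=2/\lambda$, and infinitely many samples, MPPI is the linear controller (Ito et al., 2026)

$$\mu_{t|t}=\mu_{t|t-1}-(I-\Gamma)(\mu_{t|t-1}+Fx_t),\qquad u_t=E_0\mu_{t|t},\qquad \mu_{t+1|t}=S\mu_{t|t}, \tag{2}$$

where $\Gamma=(I+\alpha\Sigma M)^{-1}$. The formula also applies to singular $\Sigma\succeq0$. The update multiplies the residual by the symmetric matrix

$$\tilde\Gamma=\Phi\Gamma\Phi^{-1}=(I+\alpha\Phi\Sigma\Phi^\top)^{-1},\qquad 0\prec\tilde\Gamma\preceq I .$$

The regulator weights $\kappa_i$ are the eigenvalues of $I-\tilde\Gamma$.

**Sample efficiency.** For $\Sigma\succ0$, Ito et al. (2026, Appendix A.3) show that the limiting normalized ESS equals

$$\operatorname{ess}(\Sigma)=\prod_i(1-\kappa_i^2)^{1/2} \tag{3}$$

times a factor of at most one, which equals one when the gap $\mu_{t|t-1}+Fx_t$ is zero. At a fixed horizon, scaling up $\Sigma$ and $\lambda$ together leaves (2) and (3) unchanged and brings this factor to one uniformly on bounded sets. We use (3) as the measure of sample efficiency.

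## 4. Lower Bounds on Exploration for LQ Problems

To compare covariances across horizons, we start from the zero warm start $\mu_{0|-1}=0$ and define the energy and the regret

$$\mathcal E(\Sigma)=\max_{\|x_0\|=1}\sum_{t\ge0}\big(\|x_t\|^2+\|\mu_{t|t}\|^2\big),\qquad 
\mathcal R(\Sigma)=\max_{\|x_0\|=1}\sum_{t\ge0}\|G^{1/2}(u_t+Kx_t)\|^2 .$$

For a stable loop, the second sum is the infinite-horizon cost minus its optimal value $x_0^\top Px_0$.

**Definition 1.** A sequence of covariances $(\Sigma_T)$, defined for all large $T$, is *uniformly stabilizing* if each closed loop is exponentially stable and $\sup_T\mathcal E(\Sigma_T)<\infty$. It is *asymptotically optimal* if, in addition, $\mathcal R(\Sigma_T)\to0$.

The stable modes enter through the space of their free responses,

$$\mathcal V=\{(CA^\tau x)_{\tau\ge0}:x\in\mathcal X_{<1}\}\subset\ell^2 .$$

Diagonalizing the squared norm of the first block on $\mathcal V$ gives states $q_j\in\mathcal X_{<1}$ whose responses $f_j$ form an orthonormal basis of $\mathcal V$ and satisfy

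$$(Cq_i)^\top Cq_j=c_j^2\delta_{ij},\qquad 0\le c_j\le1. \tag{4}$$

We call the $c_j$ the *correlations*. At most $m$ of them are nonzero. The left shift on $\mathcal V$ represents $A$ and has the singular values $(1-c_j^2)^{1/2}$. Hence

$$\prod_j(1-c_j^2)=b^2, \tag{5}$$

where $b$ is the product of the moduli of the stable poles observable through $K$. For a single input, the only correlation that can be nonzero is thus $\sqrt{1-b^2}$.

Our bounds cover a family of measures of exploration. Let $\psi$ be convex and increasing on $[0,\infty)$ with $\psi(0)=0$, put $\psi(\infty)=\infty$, and define

$$\mathcal L_\psi(\Sigma)=\sum_i\psi\big(-\log(1-\kappa_i)\big).$$

The choice $\psi(s)=\frac12(s-\log(2-e^{-s}))$ gives $-\log\operatorname{ess}(\Sigma)$, and $\psi(s)=s$ gives $\log\det(I+\alpha\Sigma M)$. The following theorem bounds all these measures at once.

**Theorem 2.** *Suppose that the closed loops of $(\Sigma_T)$ are exponentially stable and $\log\mathcal E(\Sigma_T)=o(T)$. Then the following statements hold.*

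*(a)*
$$\liminf_{T\to\infty}\mathcal L_\psi(\Sigma_T)\ge\sum_{|a_i|>1}\psi(\log|a_i|).$$

*(b) If also $\mathcal R(\Sigma_T)\to0$, then*
$$\liminf_{T\to\infty}\mathcal L_\psi(\Sigma_T)\ge\sum_{|a_i|>1}\psi(\log|a_i|)+\sum_j\psi\Big(\log\frac{1+c_j}{1-c_j}\Big).$$

*Proof sketch.* (a) The unstable modes dominate the residual, and they evolve under the compression of $\tilde\Gamma$ to their free responses. Modes of different moduli enter at exponentially different scales, so this compression is nearly block triangular. Each diagonal block must cancel the volume growth of its own poles.

(b) Vanishing regret forces $\tilde\Gamma$ to turn each stable response until it is nearly orthogonal to the first block. A positive definite contraction can do so only if it has a sufficiently small eigenvalue. The directions in (a) and (b) become orthogonal, so their contributions add (Appendix A.2). ∎

Some restriction on the growth in $T$ is necessary, since Example 7 violates (a) with a loop that is stable at every horizon. For the determinant, it suffices to restrict the cost that the plant actually incurs (proof in Appendix A.3).

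**Proposition 3.** *If the closed loops of $(\Sigma_T)$ are exponentially stable and $\log(1+\mathcal R(\Sigma_T))=o(T)$, then*

$$\liminf_{T\to\infty}\log\det(I+\alpha\Sigma_TM)\ge\sum_{|a_i|>1}\log|a_i| .$$

## 5. Exploration That Postpones the Error

This section constructs covariances that approach the bounds of Theorem 2. A small example shows why a partial update can give an optimal input. Let $A=B=Q=1$, $R=2$, and $T=2$, so that $P=2$ and $K=1/2$. With the second input held at zero, the best first input is $-3x/5$. The covariance $\alpha\Sigma=\operatorname{diag}(1,0)$ has the weight $\kappa=5/6$, so MPPI applies exactly $-x/2$. The search direction overshoots, and the partial update cancels the overshoot.

### 5.1 Construction

Modes that are unobservable through $K$ are stable and do not affect the controller. We remove them and assume in this subsection that $(K,A)$ is observable (see Appendix A.5). Choose a margin $\beta\in(0,1)$ and one of two subspaces:

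- $\mathcal Y=\mathcal X_{\ge1}$, for stability.
- $\mathcal Y=\mathbb R^n$, for optimality. This choice requires $A$ to be invertible, which by (5) means that every $c_j<1$.

Let $\mathcal O'=S^\top\mathcal OA$, which is $\mathcal O$ with its first block set to zero. For $T>n$, the form $\langle x,y\rangle_T=(\mathcal O'x)^\top\mathcal O'y$ is an inner product on $\mathcal Y$.

List fixed bases of the subspaces $\mathcal X_{=r}$, $r\ge1$, in order of decreasing $r$. If $\mathcal Y=\mathbb R^n$, append the states $q_j$. The Gram–Schmidt process in $\langle\cdot,\cdot\rangle_T$ turns this list into an orthonormal basis $(w_i)$ of $\mathcal Y$. Set $\gamma_i=\beta/r$ if $w_i$ comes from $\mathcal X_{=r}$, and $\gamma_i=\beta/(1+c_j)$ if it comes from $q_j$. The covariance is

$$\alpha\Sigma_T=\sum_i\frac{d_id_i^\top}{\gamma_i(1-\gamma_i)},\qquad d_i=Fw_i-\gamma_iS^\top FAw_i . \tag{6}$$

Up to sign, $d_i$ is the regulator's plan for $w_i$ minus a fraction of its plan for $Aw_i$, delayed by one step.

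**Theorem 4.** *Under the assumptions of this subsection, the covariance (6) has the following properties (proof in Appendix A.4).*

*(a) For every $T>n$ and $x\in\mathcal Y$, $E_0\Gamma Fx=0$.*

*(b) The sequence $(\Sigma_T)$ is uniformly stabilizing. For all large $T$, the trajectory from any $x_0\in\mathcal Y$ and the zero warm start satisfies*
$$\sum_{t\ge0}\|u_t+Kx_t\|^2\le\operatorname{poly}(T)\,\|A_c^{T-1}\|^2\,\|x_0\|^2 .$$

*(c) Exactly $\dim\mathcal Y$ regulator weights are nonzero. As $T\to\infty$ and then $\beta\to1$, they tend to the numbers $1-1/|a_i|$ for $|a_i|\ge1$ and, if $\mathcal Y=\mathbb R^n$, the numbers $2c_j/(1+c_j)$.*

The memory acts as an observer. Up to an exponentially small term, it equals the optimal plan $-F\hat x_t$ for an auxiliary state $\hat x_t$, so the gap is $F(x_t-\hat x_t)$. For $\mathcal Y=\mathbb R^n$, part (a) removes such a gap from the first input, whatever its size. The state $\hat x_t$ may therefore converge slowly to $x_t$ at almost no cost in regret.

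### 5.2 Exact limits

Theorems 2 and 4 together give the main result (proof in Appendix A.5).

**Corollary 5.** *Consider any LQ problem of Section 3 and sequences of positive definite covariances. The supremum of $\limsup_T\operatorname{ess}(\Sigma_T)$ over uniformly stabilizing sequences is*

$$\operatorname{ess}_{\rm stab}=\prod_{|a_i|>1}\frac{\sqrt{2|a_i|-1}}{|a_i|}. \tag{7}$$

*Its supremum over asymptotically optimal sequences is*

$$\operatorname{ess}_{\rm opt}=\operatorname{ess}_{\rm stab}\prod_j\frac{\sqrt{(1-c_j)(1+3c_j)}}{1+c_j}. \tag{8}$$

*More generally, for every $\psi$, the bounds of Theorem 2 are the infima of $\liminf_T\mathcal L_\psi(\Sigma_T)$ over these two classes.*

The value (7) does not depend on $B$, $Q$, or $R$. It is less than one whenever a pole lies outside the unit circle, so no uniformly stabilizing choice of shapes removes the conflict identified by Ito et al. (2026). Poles on the unit circle cost nothing in either formula. By (5), the value (8) is positive unless a pole at the origin is observable through $K$.

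## 6. Numerical Examples

This section evaluates (7) and (8) for the plants of Ito et al. (2026, Appendix B). The isotropic values in Table 1 are theirs, for $T=10$. Our values are long-horizon limits computed from the formulas, without simulation.

*Table 1: ESS bound for isotropic exploration and for the best shape.*

| Poles | Isotropic, at the stability threshold | $\operatorname{ess}_{\rm stab}=\operatorname{ess}_{\rm opt}$ |
|---|---|---|
| 1.1 | 0.996 | 0.996 |
| 1.5 | 0.943 | 0.943 |
| 2 | 0.866 | 0.866 |
| 3 | 0.745 | 0.745 |
| 1.2, 1.5 | 0.072 | 0.930 |
| 1.5, 2 | 0.0085 | 0.816 |
| 1.5, 3 | 0.0004 | 0.703 |

**Unstable poles.** Formula (7) reproduces the four scalar entries to all reported digits. For the plants with two poles, it shows that the poles themselves force only a mild loss.

**Stable poles.** For a single input, the additional factor in (8) is $0.795$, $0.372$, and $0.071$ at $b=0.9$, $0.5$, and $0.1$. Fast stable modes are expensive because their free response is concentrated in the first block, where no error is allowed.

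**Inverted pendulum.** The linearization has the poles $1.0827$, $1$, $1$, and $0.9236$. With the stable pole counted as observable, the limits are $\operatorname{ess}_{\rm stab}=0.997$ and $\operatorname{ess}_{\rm opt}=0.830$.

## 7. Conclusion

For infinite-sample MPPI on LQ problems, we have determined the best long-horizon ESS bound under uniform stability and under vanishing regret. The unstable poles set the first value, and the stable poles set the additional loss in the second.

These limits do not give a sample budget, because the ESS alone does not bound the sampling error. The construction also uses the exact model. The trade-off at a fixed horizon or at a prescribed positive regret remains open.

## Appendix A. Proofs

### A.1 Free responses

Let $\Pi$ be the spectral projector onto $\mathcal X_{>1}$. With negative powers of $A$ taken on this subspace, define

$$z(x,U)=\Pi x+\sum_{j=0}^{T-1}A^{-1-j}\Pi Bu_j .$$

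This linear map is bounded uniformly in $T$, and substitution gives

$$z(Ax+Bu_0,SU)=Az(x,U). \tag{9}$$

**Lemma 6.** *The following statements hold.*

*(i) There is $\epsilon_0>0$ such that $\|\mathcal Ox\|\ge\|\mathcal O'x\|\ge\epsilon_0\|A^{T-n}x\|$ for $x\in\mathcal X_{\ge1}$ and $T>n$.*

*(ii) The minimum of $\|\mathcal O'x\|$ over unit vectors $x\in\mathcal X_{\ge1}$ tends to infinity with $T$.*

*(iii) For a fixed sequence in $\ell^2$, truncated to $T$ blocks, the orthogonal projections onto $\mathcal O\mathcal X_{\ge1}$ and $\mathcal O'\mathcal X_{\ge1}$ tend to zero.*

*(iv) $\|\Phi U+\mathcal Ox-\mathcal Oz(x,U)\|\le\operatorname{poly}(T)(\|x\|+\|U\|)$.*

*Proof.* Since $A-BK$ is Schur, $(C,A)$ is observable on $\mathcal X_{\ge1}$. The last $n$ blocks of $\mathcal O'$ then give (i).

Grouping the blocks in the same way gives $\|\mathcal O'x\|^2\ge\epsilon_0^2\sum_{k:\,kn+n<T}\|A^{kn+1}x\|^2$. For nonzero $x\in\mathcal X_{\ge1}$, the terms do not tend to zero, so the sum diverges. The divergence is monotone, hence uniform on the compact unit sphere. This proves (ii).

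By (ii), each fixed block of a unit vector in either subspace of (iii) tends to zero, uniformly over such vectors. The fixed sequence has arbitrarily small tails, so its inner products with these vectors tend to zero uniformly. This proves (iii).

Block $\tau$ of the vector in (iv) is $G^{1/2}u_\tau+C(x_\tau-A^\tau z)$, where

$$x_\tau-A^\tau z=(I-\Pi)x_\tau-\sum_{j=\tau}^{T-1}A^{\tau-1-j}\Pi Bu_j .$$

The matrices $A^k(I-\Pi)$ grow at most polynomially and the matrices $A^{-k}\Pi$ decay, which proves (iv). ∎

We also use the fact that $\|\mathcal Ox\|\le\operatorname{poly}(T)\,r^T\|x\|$ on $\mathcal X_{=r}$ for $r\ge1$.

### A.2 Proof of Theorem 2

The function $g(\gamma)=\psi(-\log\gamma)$ is convex, decreasing, and continuous from $[0,1]$ to $[0,\infty]$. For any orthonormal family $(p_k)$, Jensen's inequality and $g\ge0$ give

$$\mathcal L_\psi(\Sigma)=\operatorname{tr}g(\tilde\Gamma)\ge\sum_kg(p_k^\top\tilde\Gamma p_k). \tag{10}$$

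Below, $T$ is large, and $\delta>0$ is a constant that may decrease from line to line.

**(a)** Assume $\mathcal X_{>1}\ne\{0\}$, since otherwise there is nothing to prove. Let $\mathcal O_u$ be the restriction of $\mathcal O$ to $\mathcal X_{>1}$. By Lemma 6(i), its pseudoinverse satisfies $\|\mathcal O_u^+\|\le e^{-\delta T}$. The matrix

$$\hat\Gamma=\mathcal O_u^+\tilde\Gamma\mathcal O_u$$

represents the compression of $\tilde\Gamma$ to $\mathcal O\mathcal X_{>1}$. Its eigenvalues thus lie in $(0,1]$, and $\|\mathcal O\hat\Gamma x\|\le\|\mathcal Ox\|$.

*Reduced dynamics.* Start from a unit vector $x_0\in\mathcal X_{>1}$ and the zero warm start. Put $z_t=z(x_t,\mu_{t|t-1})$ and $z'_t=z(x_t,\mu_{t|t})$, so that $z_0=x_0$. Apply $\mathcal O_u^+$ to

$$\Phi\mu_{t|t}+\mathcal Ox_t=\tilde\Gamma(\Phi\mu_{t|t-1}+\mathcal Ox_t).$$

Lemma 6(iv) and $\mathcal E=e^{o(T)}$ give

$$\sum_t\|z'_t-\hat\Gamma z_t\|^2\le e^{-2\delta T},\qquad \sum_t\big(\|z_t\|^2+\|z_t'\|^2\big)\le e^{o(T)}, \tag{11}$$

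uniformly in $x_0$. The terms with $t=0$ show that $\|\hat\Gamma\|\le e^{o(T)}$. By (9), $z_{t+1}=Az'_t$.

*Triangular structure.* Let $r_1>\dots>r_p>1$ be the moduli of the unstable poles, and let $n_j=\dim\mathcal X_{=r_j}$. Write $\hat\Gamma$ in blocks for this decomposition. For $x\in\mathcal X_{=r_j}$,

$$\epsilon_0\|A^{T-n}\hat\Gamma x\|\le\|\mathcal O\hat\Gamma x\|\le\|\mathcal Ox\|\le\operatorname{poly}(T)\,r_j^T\|x\| .$$

Projecting onto $\mathcal X_{=r_i}$ gives $\|\hat\Gamma_{ij}\|\le\operatorname{poly}(T)(r_j/r_i)^T$, which is exponentially small for $i<j$. Let $\hat\Gamma^\triangle$ be the block triangular matrix obtained by deleting these blocks. By (11),

$$z_{t+1}=A\hat\Gamma^\triangle z_t+\varepsilon_t,\qquad\sum_t\|\varepsilon_t\|^2\le e^{-2\delta T}.$$

*Stability of the blocks.* Suppose that $A\hat\Gamma^\triangle$ has an eigenvalue of modulus at least one, with a unit left eigenvector $\ell$. Choose the real unit vector $x_0$ with $|\ell^*x_0|\ge1/\sqrt2$. Since $|\ell^*z_{t+1}|\ge|\ell^*z_t|-\|\varepsilon_t\|$, we obtain

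$$|\ell^*z_t|\ge1/\sqrt2-\sqrt t\,e^{-\delta T}\ge1/2\qquad\text{for }t\le e^{2\delta T}/25 .$$

This contradicts the second bound in (11). Hence $A\hat\Gamma^\triangle$ is Schur, and so is each of its diagonal blocks. In particular,

$$|\det\hat\Gamma_{jj}|\le r_j^{-n_j}. \tag{12}$$

*Passage to the limit.* Because $\|\hat\Gamma\|\le e^{o(T)}$, the characteristic polynomials of $\hat\Gamma$ and $\hat\Gamma^\triangle$ differ by $o(1)$ in each coefficient. Take a subsequence that attains the limit inferior of $\mathcal L_\psi$ and along which the eigenvalues of $\hat\Gamma$ converge. By continuity of roots, those of $\hat\Gamma^\triangle$ have the same limits. Along a further subsequence, the spectrum of each $\hat\Gamma_{jj}$ converges.

By (12), the limits split into groups of $n_j$ numbers in $[0,1]$ with product at most $r_j^{-n_j}$. Since $\psi$ is convex and increasing, the sum of $g$ over group $j$ is at least $n_j\psi(\log r_j)$. Applying (10) to an orthonormal eigenbasis of the compression proves (a).

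**(b)** For $c_j>0$, let $e_j=\operatorname{col}(Cq_j/c_j,0,0,\dots)\in\ell^2$. By (4), the $e_j$ are orthonormal and $\langle e_i,f_j\rangle=c_j\delta_{ij}$. The vectors

$$p_j=\frac{e_j+f_j}{\sqrt{2+2c_j}}$$

are therefore orthonormal in $\ell^2$. Truncate all these sequences to $T$ blocks, so that $f_j=\mathcal Oq_j$.

From the zero warm start, the first block of $\tilde\Gamma\mathcal Ox_0$ is $G^{1/2}(u_0+Kx_0)$. Hence $|e_j^\top\tilde\Gamma f_j|\le\mathcal R^{1/2}\|q_j\|\to0$. Since $\tilde\Gamma\preceq I$,

$$p_j^\top\tilde\Gamma p_j=\frac{(e_j-f_j)^\top\tilde\Gamma(e_j-f_j)+4e_j^\top\tilde\Gamma f_j}{2+2c_j}\le\frac{1-c_j}{1+c_j}+o(1).$$

By Lemma 6(iii), a change of size $o(1)$ makes the truncated $p_j$ orthonormal and orthogonal to $\mathcal O\mathcal X_{>1}$. This preserves the last bound. Adding these vectors to the family used in (a) and applying (10) proves (b). ∎

### A.3 Proof of Proposition 3

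Assume $\mathcal X_{>1}\neq\{0\}$. Let $v_t$ and $v'_t=\tilde\Gamma v_t$ be the residuals before and after the update. The shift drops the first block of $v'_t$ and appends $C$ times the predicted terminal state. The appended block is $Nv'_t+CA_c^Tx_t$, where $N=C[A_c^{T-1}BG^{-1/2},\dots,BG^{-1/2}]$. With $\hat N=\operatorname{col}(I,N)$,

$$\hat Nv'_t=\operatorname{col}(E_0v'_t,\,v_{t+1})-\operatorname{col}(0,\,CA_c^Tx_t). \tag{13}$$

For $x_0\in\mathcal X_{>1}$ and the zero warm start, (13) also holds at $t=-1$ with $x_{-1}=A^{-1}x_0$ and $v'_{-1}=\mathcal Ox_{-1}$.

Let the columns of $X_0$ be an orthonormal basis of $\mathcal X_{>1}$. Collect all residuals $v_t$, $t\ge0$, from these initial states as the columns of $V$. Stability makes $V$ a Hilbert–Schmidt operator. Put $Y_0=\mathcal OA^{-1}X_0$ and $Y=[Y_0,\tilde\Gamma V]$.

Since $x_{t+1}=A_cx_t+B(u_t+Kx_t)$, we have $\sum_t\|x_t\|^2=O(1+\mathcal R)$. By (13), each of

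$$\hat NY-\operatorname{col}(0,V),\qquad \hat NY_0-\operatorname{col}(0,\mathcal OX_0)$$

has rank at most $2m$ and norm at most $e^{o(T)}$.

By Lemma 6(i), we can choose $\theta=e^{\delta T}$ with $\delta>0$ so small that the least singular value of $\mathcal OX_0/\theta$ tends to infinity. For any Hilbert–Schmidt operator $L$, define

$$h(L)=\tfrac12\log\det(I+LL^\top/\theta^2).$$

Each singular value contributes through a function with Lipschitz constant $1/(2\theta)$. By Mirsky's inequality, $h$ has the same Lipschitz constant in the nuclear norm. Therefore

$$h(\hat NY)=h(V)+o(1),\qquad h(\hat NY_0)=h(\mathcal OX_0)+o(1). \tag{14}$$

The difference

$$h(\hat NL)-h(L)=\tfrac12\log\det\Big(I+N\big[I-(I+LL^\top/\theta^2)^{-1}\big]N^\top\Big)$$

is nondecreasing in $LL^\top$. Since $YY^\top\succeq Y_0Y_0^\top$, (14) and the choice of $\theta$ give

$$h(V)-h(Y)\ge h(\mathcal OX_0)-h(\mathcal OA^{-1}X_0)+o(1)=\sum_{|a_i|>1}\log|a_i|+o(1).$$

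On the other hand, $\tilde\Gamma^2\preceq I$ gives $h(Y)\ge h(\tilde\Gamma V)\ge h(V)+\log\det\tilde\Gamma$. The claim follows from $-\log\det\tilde\Gamma=\log\det(I+\alpha\Sigma M)$. ∎

### A.4 Proof of Theorem 4

Let $W$ and $D$ have the columns $w_i$ and $d_i$. Put $\Lambda=\operatorname{diag}(\gamma_i)$ and $H=(CW)^\top CW$, and define $\Theta:\mathcal Y\to\mathcal Y$ by $\Theta w_i=\gamma_iw_i$.

**(a)** The Toeplitz matrix $\Phi$ commutes with $S^\top$, so

$$\Phi D=\mathcal OW-\mathcal O'W\Lambda=E_0^\top CW+\mathcal O'W(I-\Lambda).$$

The columns of $\mathcal O'W$ are orthonormal and have a zero first block. Hence

$$D^\top MD=H+(I-\Lambda)^2,\qquad X:=D^\top MFW=H+I-\Lambda=D^\top MD+\Lambda(I-\Lambda). \tag{15}$$

The Woodbury identity applied to (6) gives $I-\Gamma=DX^{-1}D^\top M$, which has the form of a symmetric secant update in quasi-Newton methods. With $Z=WX^{-1}D^\top M$, we obtain

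$$I-\Gamma=(F-S^\top FA\Theta)Z,\qquad ZFx=x\quad(x\in\mathcal Y). \tag{16}$$

Thus $\Gamma Fx=S^\top FA\Theta x$ for $x\in\mathcal Y$, and its first block is zero.

**(c)** By Lemma 6(ii), the vectors $w_i\in\mathcal X_{\ge1}$ tend to zero. If $\mathcal Y=\mathbb R^n$, the $\langle\cdot,\cdot\rangle_T$-projection of $q_j$ onto $\mathcal X_{\ge1}$ tends to zero in the associated norm by Lemma 6(iii), and hence also in the Euclidean norm. Moreover, $\langle q_i,q_j\rangle_T\to(1-c_j^2)\delta_{ij}$. The basis vector obtained from $q_j$ therefore tends to $q_j/(1-c_j^2)^{1/2}$.

It follows that $H\to\operatorname{diag}(h_i)$, where $h_i=0$ for the vectors in $\mathcal X_{\ge1}$ and $h_i=c_j^2/(1-c_j^2)$ for the vector from $q_j$. By (15), the nonzero regulator weights are the eigenvalues of $X^{-1}D^\top MD$, and they tend to

$$\frac{h_i+(1-\gamma_i)^2}{h_i+1-\gamma_i}.$$

For $h_i=0$, this equals $1-\gamma_i$. For $h_i=c^2/(1-c^2)>0$, its value at $\gamma_i=1/(1+c)$ is $2c/(1+c)$. Letting $\beta\to1$ proves (c).

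**(b)** *Limit of $\Theta$.* Let $r>r'\ge1$ be moduli of poles, let $x\in\mathcal X_{=r'}$, and let $y$ be its $\langle\cdot,\cdot\rangle_T$-orthogonal projection onto $\mathcal X_{\ge r}$. Since $\|\mathcal O'y\|\le\|\mathcal O'x\|$, Lemma 6(i) gives $\|y\|\le\operatorname{poly}(T)(r'/r)^T\|x\|$. On $\mathcal X_{\ge1}$, these orthogonal projectors thus converge to the spectral projectors, and $\Theta$ is a fixed linear combination of them and the identity.

Together with the limits in (c), this shows that $\Theta\to\Theta_\infty$. The limit equals $\beta/r$ on $\mathcal X_{=r}$ and, if $\mathcal Y=\mathbb R^n$, maps $q_j$ to $\beta q_j/(1+c_j)$.

On each $\mathcal X_{=r}$ with $r\ge1$, the spectral radius of $A\Theta_\infty$ is $\beta$. On $\mathcal X_{<1}$, use the $\ell^2$ norm of the free response. The $q_j$ are orthonormal in this norm, so $\|\Theta_\infty\|\le\beta$, and $\|A\|\le1$. Hence $A\Theta_\infty$ is Schur on $\mathcal Y$.

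*Bounds on $Z$.* Write $Z=Z_0\Phi$ with $Z_0=WX^{-1}(\Phi D)^\top$. By (15) and $X\succeq(1-\beta)I$, we have $\|Z_0\|=O(\|W\|)=O(1)$. By (16), $Z_0\mathcal O$ is the identity on $\mathcal Y$, which contains $z(0,U)$. Lemma 6(iv) therefore gives $\|Z\|\le\operatorname{poly}(T)$.

If $\mathcal Y=\mathcal X_{\ge1}$, then $W\to0$, so $ZF=Z_0\mathcal O\to0$ on $\mathcal X_{<1}$. For either choice of $\mathcal Y$, $ZF$ thus tends to the spectral projector $\Pi_{\mathcal Y}$.

*Observer form.* Write $\mu_{t|t-1}=-F\hat x_t+\nu_t$, starting from $\hat x_0=0$ and $\nu_0=\mu_{0|-1}$. Put $\tilde x_t=x_t-\hat x_t$ and $y_t=ZF\tilde x_t+Z\nu_t$. By (2) and (16),

$$\mu_{t|t}=-F(\hat x_t+y_t)+S^\top FA\Theta y_t+\nu_t,\qquad u_t+Kx_t=K(\tilde x_t-y_t)+E_0\nu_t. \tag{17}$$

We have $SF=FA_c-E_{T-1}^\top KA_c^T$ and $SS^\top F=F-E_{T-1}^\top KA_c^{T-1}$. The representation of the memory therefore persists with

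$$\begin{aligned}
\hat x_{t+1}&=A_c(\hat x_t+y_t)-A\Theta y_t,\\
\tilde x_{t+1}&=A(\tilde x_t-y_t)+A\Theta y_t+BE_0\nu_t,\\
\nu_{t+1}&=S\nu_t+E_{T-1}^\top KA_c^{T-1}\hat x_{t+1}.
\end{aligned} \tag{18}$$

*Small gain.* The first two equations form a system of fixed dimension with the state $\chi=(\hat x,\tilde x)$ and the input $\nu$. Its input matrix has norm at most $\operatorname{poly}(T)$. Its state matrix converges to a block triangular matrix with the Schur diagonal blocks $A_c$ and $A(I-\Pi_{\mathcal Y})+A\Theta_\infty\Pi_{\mathcal Y}$. The norms of its powers thus have a uniformly bounded sum for large $T$.

Let $\|\cdot\|_2$ denote the $\ell^2$ norm over any finite time interval starting at zero. Since $\sum_k\|S^k\|\le T$, there is a constant $C_0$ with

$$\|\chi\|_2\le C_0\|x_0\|+\operatorname{poly}(T)\|\nu\|_2,\qquad 
\|\nu\|_2\le T\|\nu_0\|+T\|KA_c^{T-1}\|\,\|\chi\|_2 .$$

The product of the two gains tends to zero. For large $T$, every trajectory is therefore square summable, so the closed loop is exponentially stable. From the zero warm start,

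$$\|\chi\|_2\le2C_0\|x_0\|,\qquad\|\nu\|_2\le2C_0T\|KA_c^{T-1}\|\,\|x_0\| .$$

Since $\|F\|$ is bounded in $T$, (17) gives $\sup_T\mathcal E(\Sigma_T)<\infty$.

*Regret.* Let $x_0\in\mathcal Y$ and $\eta_t=(I-\Pi_{\mathcal Y})\tilde x_t\in\mathcal X_{<1}$. By (18), $\eta_0=0$ and $\eta_{t+1}=A\eta_t+(I-\Pi_{\mathcal Y})BE_0\nu_t$, so $\|\eta\|_2=O(\|\nu\|_2)$. Also, $\tilde x_t-y_t=(I-ZF)\eta_t-Z\nu_t$. By (17), $\|u+Kx\|_2\le\operatorname{poly}(T)\|\nu\|_2$, which proves (b). ∎

### A.5 Proof of Corollary 5

Theorem 2 gives the lower bounds on $\mathcal L_\psi$. It remains to approach them.

The unobservable subspace of $(K,A)$ is invariant under $A$, and on it $K=0$, $F=0$, and $A=A_c$. Passing to the quotient leaves $\Phi$, the controller, the poles with $|a_i|\ge1$, and the correlations unchanged. The discarded coordinates form a fixed Schur system driven by the remaining state and the input, so they affect neither stability nor the boundedness of $\mathcal E$. The proof of Theorem 4 uses only $(A,B,K,G)$ and the fact that $A_c$ is Schur. It therefore applies to the quotient.

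Use Theorem 4 with $\mathcal Y=\mathcal X_{\ge1}$ for the first bound, and with $\mathcal Y=\mathbb R^n$ for the second if every $c_j<1$. At each horizon, stability is an open condition, and $\mathcal E$, $\mathcal R$, and $\mathcal L_\psi$ are continuous at a stabilizing covariance. We can thus add $\epsilon_TI\succ0$ while preserving stability and changing these three quantities by $o(1)$. As $\beta\to1$, the limits of $\mathcal L_\psi$ tend to the bounds of Theorem 2 by Theorem 4(c).

If some $c_j=1$, the second bound is infinite and (8) is zero. Asymptotically optimal sequences still exist in this case. Indeed, $\Sigma_T=\sigma_T^2I$ with sufficiently large $\sigma_T$ brings the loop arbitrarily close to exact MPC, whose energy is bounded in $T$.

Finally, substituting $\kappa=1-1/|a_i|$ and $\kappa=2c_j/(1+c_j)$ into $(1-\kappa^2)^{1/2}$ gives (7) and (8). ∎

### A.6 Counterexample without a growth restriction

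Stability at every horizon does not by itself imply the bound (7).

**Example 7.** Let

$$A=\begin{bmatrix}0&1\\-4/3&8/3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

The poles are $2$ and $2/3$. The first two stage costs give $P\succeq I$, and the deadbeat controller gives $P\preceq(1+O(R))I$. Hence $K\to[-4/3,\ 8/3]$ as $R\to0$. The characteristic polynomial of $A-0.3BK$ then tends to $\zeta^2-\frac{28}{15}\zeta+\frac{14}{15}$, whose roots have modulus $\sqrt{14/15}$. Fix $R>0$ so small that $A-0.3BK$ is Schur.

For any $T$, explore only the last input, with the variance that gives $\kappa=0.3$. After each shift, the update sets this input to $-0.3K$ times the predicted state at stage $T-1$. This predicted state evolves under $A-0.3BK$, and the plant reaches it $T-1$ steps later. The loop is therefore exponentially stable at every horizon, although

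$$\operatorname{ess}(\Sigma_T)=\sqrt{0.91}>\sqrt3/2=\operatorname{ess}_{\rm stab},\qquad\det(I+\alpha\Sigma_TM)=10/7<2 .$$

Stability and both inequalities persist under a sufficiently small positive definite perturbation. By Theorem 2 and Proposition 3, neither the energy nor the regret of this sequence is subexponential in $T$.
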